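# On the information that random projections carry about Tukey's depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Tukey depth of a point is the minimum of its directional depths over $k$ random directions. Briend, Lugosi and Oliveira showed that, for isotropic log-concave distributions on $\mathbb R^d$, it is inaccurate at points of intermediate depth unless $k$ is exponential in $d$. We ask whether the projections lack the information or the minimum fails to use it. We prove that, after a linear reweighting, $k=d^{\exp(O(1/\sqrt\epsilon))}$ directional depths determine the depth of such points to within $\epsilon$. This is optimal among all estimators, even those that see the entire projected distributions. The growth of the exponent is caused by the independence of the directions: if they are drawn in coplanar groups, then $C_\epsilon d^2$ projected distributions suffice.

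## 1 Introduction

The halfspace depth of Tukey [19] measures how central a point is with respect to a multivariate distribution. Let $X$ have law $\mu$ on $\mathbb R^d$. For $x\in\mathbb R^d$ and $u\in S^{d-1}$, the directional depth and the depth of $x$ are
$$\bar r(x,u)=\mathbb P\{\langle X,u\rangle\le\langle x,u\rangle\},\qquad \bar d(x)=\inf_{u\in S^{d-1}}\bar r(x,u).$$
Since the infimum is hard to compute, Dyckerhoff [9] and Cuesta-Albertos and Nieto-Reyes [7] suggested drawing independent uniform directions $U_1,\dots,U_k$ and using the *random Tukey depth*
$$\bar D_k(x)=\min_{i\le k}\bar r(x,U_i).$$

Let $\mathcal L_d$ be the class of log-concave distributions on $\mathbb R^d$ with mean zero and identity covariance. Briend, Lugosi and Oliveira [5] proved that if $\mu\in\mathcal L_d$ and $\bar d(x)$ equals a fixed $\gamma\in(0,1/2)$, then $\bar D_k(x)\ge 1/2-o(1)$ with high probability whenever $\log k=o(d)$. None of the sampled halfspaces comes close to attaining the depth.

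The small deviations of the numbers $\bar r(x,U_i)$ from $1/2$ may nevertheless say something about directions that were not sampled. This leads to the question studied here: *how accurately do $k$ random projections determine Tukey's depth, if one may do anything with them?*

We write $\mu_u$ for the law of $\langle X,u\rangle$ and call it the marginal in direction $u$. Knowing $\mu_u$ is the same as knowing $\bar r(x,u)$ for all $x$. The letters $c,C$ denote positive universal constants whose values may change.

### 1.1 Related literature

Convergence rates for the minimum $\bar D_k$ are given in [16] and [5]. We know of no earlier bounds for the best possible use of the same projections.

The question is a quantitative form of the Cramér–Wold theorem. Khalfin and Klebanov [13] and Klebanov and Rachev [14] bound distances between measures that share finitely many marginals. Stability from all directions is studied in [4], and from restricted sets of directions in [20].

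It is classical that $d^p$ generic marginals determine the moments of order at most $p$. Low moments control halfspace probabilities of log-concave measures; see Kane, Klivans and Meka [12]. Thus some polynomial bound follows from known ideas when entire marginals are observed. What is new below is that one number per direction suffices, the sharp order of the error with its lower bound, and a design whose exponent does not depend on the accuracy.

Several of our tools are borrowed.

- The inversion of the hemispherical transform goes back to Funk; see Rubin [17], and Gautier and Kitamura [10] for a statistical application.
- Logarithmic rates of polynomial approximation under exponential tails are due to Freud, Giroux and Rahman and to Lubinsky. We use the conformal map between a disc and a strip that underlies their treatment by Bizeul and Klartag [2].
- Hiding a moment-matching perturbation along one direction is the method of Diakonikolas, Kane and Stewart [8].
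- Producing functions with vanishing projections by differentiation is standard in tomography; see [18].

### 1.2 Contributions and outline

#### Polynomially many directional depths determine the depth

For $k\ge d^3$, put
$$\ell=\log\frac{\log k}{\log d}.$$
In Section 2 we construct a polynomial $K$, depending only on $d$ and $k$, and set
$$\hat r(x,u)=\frac12+\frac1k\sum_{i=1}^k\Big(\bar r(x,U_i)-\frac12\Big)K(\langle U_i,u\rangle).$$
Define $\hat D_k(x)=\min_u\hat r(x,u)$ if $\|x\|\le\ell$, and $\hat D_k(x)=0$ otherwise. This estimator uses the same evaluations of $\mu$ as $\bar D_k(x)$. Theorem 4 gives the following.

> **Corollary 1.** Let $\gamma,\epsilon\in(0,1/2)$, let $d$ be large enough in terms of $\gamma$ and $\epsilon$, and let $k=\lceil d^{\exp(C/\sqrt{\gamma\epsilon})}\rceil$. With probability at least $1-e^{-\sqrt k}$,
> $$|\hat D_k(x)-\bar d(x)|\le\epsilon$$
> for all $\mu\in\mathcal L_d$ and all $x$ with $\bar d(x)\ge\gamma$. With $k=\lceil d^{\exp(C/\epsilon)}\rceil$, the same holds for all $x\in\mathbb R^d$.

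In particular, maximizing $\hat D_k$ yields a point of nearly maximal depth, without any symmetry assumption on $\mu$.

#### No estimator does better with independent directions

In Section 3 we show that the dependence on $\epsilon$ in the first assertion is the true one. The next statement follows from Theorem 8, applied with $2\gamma$ and $\max(k,d^3)$.

> **Corollary 2.** Let $\gamma\in(0,1/4]$ and $0<\epsilon\le c\gamma$, let $d$ be large enough in terms of $\gamma$ and $\epsilon$, and let $k\le d^{\exp(c\sqrt{\gamma/\epsilon})}$. For every estimator based on $(U_i,\mu_{U_i})_{i\le k}$, there are $\mu\in\mathcal L_d$ and $x$ with $\bar d(x)\ge\gamma$ at which its error exceeds $\epsilon$ with probability at least $1/3$.

#### Quadratically many coplanar directions suffice

In Section 4 we draw random planes and take a bounded number of directions in each. Every direction is still uniform on the sphere, and the choice does not depend on $\mu$. Theorem 12 gives the following.

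> **Corollary 3.** For every $\epsilon>0$ there is a constant $C_\epsilon$ and an estimator, based on the marginals in at most $C_\epsilon d^2$ such directions, with the following property. For each $\mu\in\mathcal L_d$, with probability at least $1-e^{-d}$, it approximates $\bar d(x)$ to within $\epsilon$ for all $x\in\mathbb R^d$.

For example, with $d^3$ marginals the optimal error stays above a universal constant for independent directions, but tends to zero for grouped ones.

These results count projections. We do not claim that the final minimization over $u$ can be done efficiently, nor that the exponent $2$ in Corollary 3 is optimal.

## 2 Recovering the depth from directional depths

In this section we construct the kernel $K$ and prove the upper bound.

**Theorem 4.** *Let $d\ge2$ and $d^3\le k\le e^d$. There is a polynomial $K$ such that, with probability at least $1-e^{-\sqrt k}$, for all $\mu\in\mathcal L_d$ and all $x\in\mathbb R^d$,*
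$$|\hat D_k(x)-\bar d(x)|\le C\min\Big(\frac1\ell,\ \frac1{\bar d(x)\,\ell^2}\Big).$$

We use two known facts about $\mu\in\mathcal L_d$. First, every $\mu_u$ has a log-concave density bounded by $1$, and $\mathbb Ee^{|\langle X,u\rangle|/2}\le C$; see [15, Section 5]. Second, the thin-shell inequality of Guédon and Milman [11] implies that, for a universal $c_0>0$,
$$\mathbb P\{\|X\|\le \tfrac34\sqrt d\}\le Ce^{-c_0\sqrt d},\qquad \mathbb E\big(\|X\|/\sqrt d-1\big)^2\le Cd^{-1/3}.\tag{1}$$
Fix $\alpha=\min(1/8,c_0/2)$.

Let $Z$ have density proportional to $(\sin(z/4)/z)^4$. It is symmetric with finite variance, and its characteristic function $m$ vanishes outside $[-1,1]$. For $\omega>0$ define the smoothed sign function
$$S_\omega(t)=\mathbb E\,\mathrm{sign}(t+Z/\omega)=\frac2\pi\int_0^\omega m(\xi/\omega)\frac{\sin \xi t}{\xi}\,d\xi .\tag{2}$$
Then $|S_\omega|\le1$ and $|S_\omega'|\le\omega$. The next two lemmas are proved in the Appendix.

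**Lemma 5.** *For all $\mu\in\mathcal L_d$, $x\in\mathbb R^d$ and $u\in S^{d-1}$,*
$$\Big|\bar r(x,u)-\tfrac12+\tfrac12\mathbb ES_\omega(\langle X-x,u\rangle)\Big|\le C\min\Big(\frac1\omega,\frac1{\bar d(x)\omega^2}\Big).$$

**Lemma 6.** *Let $p\ge4$ be an integer and $\omega=\frac{2\alpha}\pi\log(2\sqrt p-1)$. There is an odd polynomial $P$ of degree at most $p$, with coefficients bounded by $C^p$, such that*
$$|P(t)-S_\omega(t)|\le Ce^{-\sqrt p/2}e^{2\alpha|t|}\quad\text{for all }t\in\mathbb R.$$

The third lemma writes $P$ as an average of signs.

**Lemma 7.** *Let $d\ge3$ and let $U$ be uniform on $S^{d-1}$. There is a polynomial $K$ of degree at most $p$, with $\max_{[-1,1]}|K|\le d^{Cp}$, such that for all $\theta,u\in S^{d-1}$,*
$$\mathbb E\big[\mathrm{sign}\langle\theta,U\rangle\,K(\langle U,u\rangle)\big]=P(\sqrt d\,\langle\theta,u\rangle).$$

**Proof.** Let $G_j$ be the Gegenbauer polynomials of $S^{d-1}$, normalized by $G_j(1)=1$. They are bounded by $1$ on $[-1,1]$ and orthogonal for the law of $\langle U,u\rangle$. The reciprocal of $\mathbb EG_j(\langle U,u\rangle)^2$ is the dimension of the space of spherical harmonics of degree $j$, which is at most $d^j$. Hence $P(\sqrt d\,t)=\sum b_jG_j(t)$, where the sum is over odd $j\le p$ and $|b_j|\le d^{Cp}$.

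The Funk–Hecke formula gives $\mathbb E[\mathrm{sign}\langle\theta,U\rangle G_j(\langle U,u\rangle)]=\lambda_jG_j(\langle\theta,u\rangle)$. For odd $j$, the multipliers of the hemispherical transform [17] satisfy
$$|\lambda_j|=\mathbb E|\langle U,u\rangle|\prod_{i=1}^{(j-1)/2}\frac{2i-1}{d+2i-1}\ge d^{-j}.$$
Take $K=\sum b_jG_j/\lambda_j$. ∎

**Proof of Theorem 4.** If $\ell$ is bounded by a universal constant, take $K=0$. We may therefore assume that $\ell$ is large. Then $d$ is large and $\ell\le\log d$. If $\|x\|>\ell$, Chebyshev's inequality gives $\bar d(x)\le\ell^{-2}$, which suffices. From now on $\|x\|\le\ell$.

Let $p=\lfloor c\log k/\log d\rfloor$ for a small constant $c$, and take $\omega,P,K$ from Lemmas 6 and 7. Then $c\ell\le\omega\le\ell$ and $e^\ell\le Cp$. Write
$$\Theta=\frac{X-x}{\|X-x\|},\qquad T=\sqrt d\,\langle\Theta,u\rangle,\qquad W=\langle X-x,u\rangle.$$

We first control the randomness of the directions. Intersections of two open halfspaces form a class of VC dimension $O(d)$. Thus, with probability at least $1-e^{-\sqrt k}$, the empirical measure of the $U_i$ differs from the uniform measure on every such set by at most $C\sqrt{(d+\sqrt k)/k}\le Ck^{-1/4}$. This event involves neither $\mu$ nor $x$, and we work on it.

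We have $K(t)=K(-1)+\int_{-1}^1K'(s)\mathbb 1_{t>s}\,ds$ and $\int_{-1}^1|K'|\le2p\max_{[-1,1]}|K|$. By Lemma 7 and the choice of $p$,
$$\sup_{\theta,u}\Big|\frac1k\sum_{i=1}^k\mathrm{sign}\langle\theta,U_i\rangle K(\langle U_i,u\rangle)-P(\sqrt d\langle\theta,u\rangle)\Big|\le d^{Cp}k^{-1/4}\le k^{-1/8}.$$
Since $\bar r(x,w)-\frac12=-\frac12\mathbb E\,\mathrm{sign}\langle\Theta,w\rangle$ for every unit vector $w$, averaging over $\theta=\Theta$ gives
$$\big|\hat r(x,u)-\tfrac12+\tfrac12\mathbb EP(T)\big|\le k^{-1/8}.\tag{3}$$

Next we compare $T$ with $W$. Always $|T|\le\sqrt d$, and $|T|\le2|W|$ when $\|X\|>\frac34\sqrt d$. By (1) and the choice of $\alpha$,
$$\mathbb Ee^{2\alpha|T|}\le\mathbb Ee^{|W|/2}+C\le Cp,\qquad \mathbb ET^2\le C\ell^2.$$
As $W=T\|X-x\|/\sqrt d$, the Cauchy–Schwarz inequality and (1) give $\mathbb E|T-W|\le C\ell d^{-1/6}$. Lemma 6 and the Lipschitz property of $S_\omega$ now yield
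$$\mathbb E|P(T)-S_\omega(W)|\le Cpe^{-\sqrt p/2}+C\ell^2d^{-1/6}\le C\ell^{-2}.$$
Together with (3) and Lemma 5, this proves the stated bound for $|\hat r(x,u)-\bar r(x,u)|$, uniformly in $u$. It remains to take infima over $u$. ∎

**Remark.** Errors of size $Ck^{-1/4}$ in the inputs change $\hat r$ by at most $Ck^{-1/8}$. By the VC inequality, for each fixed $\mu$ the theorem therefore also holds for the empirical directional depths of $n\ge k$ independent observations, with probability at least $1-2e^{-\sqrt k}$.

## 3 The limits of independent directions

In this section we show that the order $\ell^{-2}$ cannot be improved.

**Theorem 8.** *There are universal constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $d^3\le k\le\exp(d^c)$ and $\gamma\in(0,1/2]$.*

*(a) There is $x\in\mathbb R^d$ such that, for every measurable function $\hat D$ of $(U_i,\mu_{U_i})_{i\le k}$, some $\mu\in\mathcal L_d$ satisfies $\gamma/2\le\bar d(x)\le3\gamma/2$ and*
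$$\mathbb P\{|\hat D-\bar d(x)|\ge c\gamma/\ell^2\}\ge1/3.$$

*(b) For any $u_1,\dots,u_k\in S^{d-1}$ there are $\mu,\nu\in\mathcal L_d$ with $\mu_{u_i}=\nu_{u_i}$ for all $i$, and a point whose depth is $\gamma$ under $\mu$ and at most $\gamma(1-c/\ell^2)$ under $\nu$.*

In (a) the measure is fixed before the directions are drawn. A pair of measures cannot prove this, because one random marginal almost surely distinguishes two fixed log-concave measures [6]. We need a large family whose marginals can be controlled exactly.

Identify a homogeneous polynomial $R$ of degree $q$ with its symmetric tensor. Write $\langle\cdot,\cdot\rangle_{\rm HS}$ and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt product and norm. Since symmetrization is an orthogonal projection,
$$\big\langle R,\langle u,\cdot\rangle^q\big\rangle_{\rm HS}=R(u),\qquad \|RR'\|_{\rm HS}\le\|R\|_{\rm HS}\|R'\|_{\rm HS}.\tag{4}$$

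**Proposition 9.** *There are universal constants $p_0,c_1,C_1>0$ with the following property. Let $p\ge p_0$ be even, $\eta=c_1/\log^2p$, $\gamma\in(0,1/2]$ and $v\in S^{d-1}$. Let $R_1,\dots,R_N$ be homogeneous polynomials of degree $p$ and norm at most $1$. Then there are a point $x$ and measures $\mu^Q\in\mathcal L_d$, indexed by*
$$Q=\theta\langle v,\cdot\rangle^p+\sum_{n=1}^N\beta_nR_n,\qquad\theta\in\{0,1\},\quad\sum_n|\beta_n|\le N^{-1/2}p^{-C_1p},$$
*such that:*

*(i) the marginal $\mu^Q_u$ depends on $Q$ only through the number $Q(u)$;*

*(ii) the depth of $x$ always lies in $[\gamma/2,3\gamma/2]$. It equals $\gamma$ if $Q=0$, is at least $\gamma(1-\eta)$ if $\theta=0$, and is at most $\gamma(1-3\eta)$ if $\theta=1$.*

**Proof of Theorem 8.** Let $L$ be the least even integer with $L\ge\max(p_0,3\log k/\log d)$, and let $p=40L$. For $c$ small and $d_0$ large,
$$\log p\le C\ell,\qquad k\le d^{L/3}=d^{p/120},\qquad 2p^{C_1+1}\le d^{1/20}.\tag{5}$$

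*Part (b).* Let $v$ be uniform on the sphere. Let $R$ be the orthogonal projection of $\langle v,\cdot\rangle^p$ onto the span of the polynomials $\langle u_i,\cdot\rangle^p$. By (4), $R(u_i)=\langle v,u_i\rangle^p$ for all $i$, and $\|R\|_{\rm HS}^2=\sum_nE_n(v)^2$ for an orthonormal basis $(E_n)$ of this span.

For a standard Gaussian vector $g$, Wick's formula writes $\mathbb EE_n(g)^2$ as a sum of at most $(2p)^p$ terms. Each is the squared norm of a $j$-fold trace of $E_n$ with $j\le p/2$, so it is at most $d^{p/2}$. Since $\mathbb E\|g\|^{2p}\ge d^p$, (5) gives
$$\mathbb E\|R\|_{\rm HS}^2\le k(2p)^pd^{-p/2}\le p^{-2C_1p}.$$
Fix $v$ with $\|R\|_{\rm HS}\le p^{-C_1p}$. Then $Q=\langle v,\cdot\rangle^p-R$ is admissible in Proposition 9 with $N=1$, and it vanishes at every $u_i$. Take $\mu=\mu^0$ and $\nu=\mu^Q$.

*Part (a).* Fix any $v$. We use the $N=d^L$ polynomials
$$R_I(\xi)=d^{-(p-L)/4}\|\xi\|^{p-L}\xi_{i_1}\cdots\xi_{i_L},\qquad I=(i_1,\dots,i_L)\in\{1,\dots,d\}^L.$$
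The polynomial $\|\xi\|^2$ has norm $\sqrt d$, so $\|R_I\|_{\rm HS}\le1$ by (4). Let the $\beta_I$ be independent centered normal variables, independent of the directions, with standard deviation $\sigma=N^{-3/2}p^{-C_1p}/20$. By Markov's inequality they are admissible with probability at least $0.95$.

Given the directions, the vector $(Q(U_i))_{i\le k}$ is Gaussian, with mean $\theta(\langle v,U_i\rangle^p)_i$ and covariance
$$\sigma^2d^{-(p-L)/2}\big(\langle U_i,U_j\rangle^L\big)_{i,j}.$$
With probability at least $1-2(k+1)^2e^{-d^{1/5}/2}\ge0.99$, all scalar products between distinct members of $v,U_1,\dots,U_k$ are at most $d^{-2/5}$ in absolute value. Then the off-diagonal row sums of $(\langle U_i,U_j\rangle^L)$ are at most $kd^{-2L/5}\le1/2$, so its eigenvalues are at least $1/2$. The total variation distance between the Gaussian laws for $\theta=0$ and $\theta=1$ is bounded by the Mahalanobis distance between their means. By (5), this is at most
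$$\sqrt{2k}\,d^{-2p/5}d^{p/4}/\sigma\le30\,d^{-p/20}\le0.01.$$

Now condition on the coefficients being admissible. The two laws of $(U_i,Q(U_i))_{i\le k}$ are then within total variation distance $0.02+2\cdot0.05<1/3$. By (i), so are the two laws of the data $(U_i,\mu^Q_{U_i})_{i\le k}$.

Consequently, the test that declares $\theta=1$ when $\hat D\le\gamma(1-2\eta)$ errs with probability at least $1/3$ for one value of $\theta$. By (ii), an error implies $|\hat D-\bar d(x)|\ge\gamma\eta$. The coefficients are independent of the directions, so the same probability bound holds for some fixed admissible $Q$. Finally, $\eta\ge c/\ell^2$ by (5). ∎

The difficulty in Proposition 9 is to keep the perturbed densities log-concave. For a smooth density $f=e^{-V}$ with $\nabla^2V$ positive definite, define
$$\|g\|_f=\sup\big\{|g(z)|,\ |\partial_eg(z)|,\ |\partial_e^2g(z)|\ :\ z,e\ \text{such that}\ \partial_e^2V(z)\le1\big\}.$$
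This norm is invariant under affine changes of variables. By the product rule,
$$\|g_1\otimes g_2\|_{f_1\otimes f_2}\le4\|g_1\|_{f_1}\|g_2\|_{f_2}.\tag{6}$$
Since $\partial_e^2\log(1+g)\le\partial_e^2g/(1+g)$, we also have
$$\|g\|_f\le1/2\quad\Longrightarrow\quad(1+g)f\text{ is positive and log-concave}.\tag{7}$$

We need two lemmas. The first is one-dimensional and is proved in the Appendix.

**Lemma 10.** *Let $p$ be even and larger than a universal constant, and let $\gamma\in(0,1/2]$. There are a smooth even density $a$ on $\mathbb R$ with variance $1$ and $(\log a)''<0$, a point $t_0\le0$ with $\int_{-\infty}^{t_0}a=\gamma$, and a real Schwartz function $B$ such that*
$$\|B^{(p)}/a\|_a\le1,\qquad\max_{0\le j<p}\|B^{(j)}/a\|_a\le p,\qquad B^{(p-1)}(t_0)\le-\frac{c\gamma}{\log^2p}.$$

The second provides a cutoff whose bounds do not depend on the dimension.

**Lemma 11.** *Let $\varphi$ be the standard Gaussian density in any dimension. Let $p\ge2$, and let $R_1,\dots,R_N$ be homogeneous polynomials of degree at most $p$ and norm at most $1$. There is a function $\chi$ such that $\chi\varphi$ is a Schwartz function and*
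$$\int\chi\varphi\ge1/e,\qquad\|\chi\|_\varphi\le C,\qquad\max_n\big\|R_n(\partial)(\chi\varphi)/\varphi\big\|_\varphi\le\sqrt N\,p^{Cp}.$$

**Proof.** Let $H_n=R_n(\partial)\varphi/\varphi$ be the Hermite polynomial associated with $R_n$. If $R_n$ has degree $q$ and $j\le q$, then
$$\int\|\nabla^jH_n\|_{\rm HS}^2\,\varphi=\frac{(q!)^2}{(q-j)!}\|R_n\|_{\rm HS}^2\le(p!)^2.$$
Put $M=N(p+1)(p!)^2$ and
$$\Gamma=\frac1M\sum_{n=1}^N\sum_{j=0}^p\|\nabla^jH_n\|_{\rm HS}^2,\qquad\chi=e^{-\Gamma}.$$
As $\Gamma$ is a nonnegative polynomial, $\chi\varphi$ is a Schwartz function. Jensen's inequality gives $\int\chi\varphi\ge1/e$.

By the product rule, $\nabla^i\|\nabla^jH_n\|_{\rm HS}^2$ is a sum of $2^i$ contractions of $\nabla^{j+s}H_n$ with $\nabla^{j+i-s}H_n$, where $0\le s\le i$. The norm of a contraction is at most the product of the norms. Summing over $j$ and $n$ with the Cauchy–Schwarz inequality gives $\|\nabla^i\Gamma\|_{\rm HS}\le2^i\Gamma$. The chain rule for $\nabla^i\chi$ has one term for each partition of $\{1,\dots,i\}$, so
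$$\|\nabla^i\chi\|_{\rm HS}\le(2i)^i(1+\Gamma)^ie^{-\Gamma}\qquad(i\ge1).\tag{8}$$
In particular, $\|\chi\|_\varphi\le C$.

Finally,
$$\frac{R_n(\partial)(\chi\varphi)}\varphi=\sum_{j=0}^p\frac{(-1)^j}{j!}\langle\nabla^jH_n,\nabla^j\chi\rangle_{\rm HS}.$$
Indeed, both sides are linear differential operators in $\chi$, and both send $e^{\langle\lambda,y\rangle}$ to $e^{\langle\lambda,y\rangle}H_n(y-\lambda)$. Use (8) and $\|\nabla^jH_n\|_{\rm HS}\le\sqrt{M\Gamma}$. The right-hand side and its first two derivatives in unit directions are then at most
$$4(p+1)\sqrt{M\Gamma}\,(2p+4)^{p+2}(1+\Gamma)^{p+2}e^{-\Gamma}\le\sqrt N\,p^{Cp}.\qquad∎$$

**Proof of Proposition 9.** Rotate so that $v=e_1$, and write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. With $a,t_0,B$ from Lemma 10, set
$$f_0(t,y)=a(t)\varphi(y),\qquad x=t_0e_1.$$
Expand $R_n(\xi_1,\xi')=\sum_j\binom pj\xi_1^jR_{n,j}(\xi')$. The tensor of $R_{n,j}$ is a subarray of that of $R_n$, so its norm is at most $1$. Apply Lemma 11 to these $N(p+1)$ polynomials, and put
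$$\Phi(t,y)=c_2B(t)\chi(y)\varphi(y),\qquad f_Q=f_0+Q(\partial)\Phi.$$

By (6), if the universal constant $c_2$ is small enough,
$$\|\partial_1^p\Phi/f_0\|_{f_0}\le1/4,\qquad\|R_n(\partial)\Phi/f_0\|_{f_0}\le\sqrt N\,p^{Cp}.$$
For $C_1$ large enough, it follows that
$$\Big\|\sum_n\beta_nR_n(\partial)\Phi/f_0\Big\|_{f_0}\le1/p.\tag{9}$$
Thus $f_0/2\le f_Q\le3f_0/2$, and $f_Q$ is log-concave by (7). Since $Q$ is homogeneous of degree $p>2$, integration by parts shows that $f_Q$ has the same mass, mean and covariance as $f_0$. So it is the density of some $\mu^Q\in\mathcal L_d$. Its Fourier transform at $su$, $s\in\mathbb R$, is
$$\hat f_0(su)+(is)^pQ(u)\hat\Phi(su),$$
which proves (i).

We next check that $x$ has depth $\gamma$ under $f_0$. If $u_1\le0$, then $\langle x,u\rangle\ge0$ and $\bar r(x,u)\ge1/2$ by symmetry. If $u_1>0$, then $\bar r(x,u)=\mathbb EA(t_0+G)$, where $A$ is the distribution function of $a$ and $G$ is a centered normal variable. As $a$ is even and unimodal and $t_0\le0$, we have $A(t_0+h)+A(t_0-h)\ge2A(t_0)$ for all $h$. Hence $\bar r(x,u)\ge\gamma$, with equality at $u=e_1$.

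The bounds on $f_Q/f_0$ now place the depth under $\mu^Q$ in $[\gamma/2,3\gamma/2]$. If $\theta=0$, it is at least $\gamma(1-1/p)$ by (9). If $\theta=1$, it is at most
$$\mu^Q\{t\le t_0\}\le\gamma\Big(1+\frac1p\Big)+c_2B^{(p-1)}(t_0)\int\chi\varphi\le\gamma\Big(1+\frac1p-\frac{4c_1}{\log^2p}\Big)$$
for a universal $c_1>0$. Choosing $p_0$ so that $1/p\le\eta$ proves (ii). ∎

## 4 Directions in random planes

The polynomials that hide the signal in Theorem 8(a) are multiples of a high power of $\xi_1^2+\dots+\xi_d^2$. This sum is of order $d$ at a real Gaussian vector, but only of order $\sqrt d$ at a complex one. Coplanar directions allow us to evaluate the cumulants of $\mu$ at complex vectors.

A *random fan of order $p$* is the set of $p+1$ directions of the vectors
$$g\cos\frac{\pi j}{p+1}+g'\sin\frac{\pi j}{p+1},\qquad j=0,\dots,p,$$
where $g,g'$ are independent standard Gaussian vectors in $\mathbb R^d$. Each of these directions is uniform on the sphere.

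**Theorem 12.** *Let $d\ge2$ and $\epsilon,\delta\in(0,1/2)$. There is an estimator based on the marginals in independent random fans, with a total of*
$$k\le\exp\big(e^{C/\epsilon}\big)\,d\,\big(d+\log(1/\delta)\big)$$
*directions, with the following property. For each $\mu\in\mathcal L_d$, with probability at least $1-\delta$, it approximates the measure of every halfspace, and hence the depth of every point, to within $\epsilon$.*

By Theorem 8(b), no fixed set of $C_\epsilon d^2$ directions works for all $\mu$ when $\epsilon$ is small and $d$ is large. So both the randomness and the dependence of the directions are needed.

Let $\kappa_q=\nabla^q\log\mathbb Ee^{\langle\xi,X\rangle}\big|_{\xi=0}$ be the cumulant tensor of order $q$. As a polynomial, $\kappa_q(u)$ is the $q$th cumulant of $\langle X,u\rangle$. We use the following estimate from the proof of the Kannan–Lovász–Simonovits conjecture.

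**Proposition 13** (Bizeul, Klartag and Lehec [3, Theorem 1.2]). *For $\mu\in\mathcal L_d$, $q\ge2$ and $u\in S^{d-1}$,*
$$\|\kappa_q(u,\cdot,\dots,\cdot)\|_{\rm HS}^2\le C^{q-1}((q-1)!)^2.$$

In particular,
$$|\kappa_q(u)|\le(Cq)^q,\qquad\|\kappa_q\|_{\rm HS}^2\le(Cq)^{2q}d.\tag{10}$$

**Proof of Theorem 12.** It is enough to reach error $C\epsilon$. Let $F_u$ be the distribution function of $\mu_u$. We must estimate $F_u(s)$ for all $u$ and $s$. For $|s|>1/\epsilon$, the estimate $\mathbb 1_{s>0}$ suffices. If $\|u-u'\|\le\epsilon^2$, the density bound and Chebyshev's inequality give
$$|F_u(s)-F_{u'}(s)|\le\epsilon+\|u-u'\|^2/\epsilon^2\le2\epsilon.$$
We may thus assume that $|s|\le1/\epsilon$ and that $u$ lies in a fixed $\epsilon^2$-net $\mathcal N$ of the sphere with $|\mathcal N|\le(3/\epsilon^2)^d$.

Choose $p=\lceil e^{C/\epsilon}\rceil$ so that the number $\omega$ of Lemma 6 satisfies $1/\epsilon\le\omega\le\log p$. Lemmas 5 and 6, with $x=su$, give
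$$\Big|F_u(s)-\tfrac12+\tfrac12\mathbb EP(\langle X,u\rangle-s)\Big|\le C\epsilon+Cpe^{-\sqrt p/2}\le C\epsilon.$$

The cumulants of $\langle X,u\rangle-s$ are $-s,1,\kappa_3(u),\kappa_4(u),\dots$. Each moment of order at most $p$ is a sum of at most $p^p$ products of cumulants, whose orders add up to at most $p$. By (10) and the bound on the coefficients of $P$, errors of size $\rho\le1$ in the cumulants change $\mathbb EP(\langle X,u\rangle-s)$ by at most $p^{C_2p}\rho$, for a universal $C_2$. So it suffices to estimate $\kappa_q(u)$, for $3\le q\le p$ and $u\in\mathcal N$, to within $\rho=\epsilon p^{-C_2p}$.

Consider one fan. The function $(s_1,s_2)\mapsto\kappa_q(s_1g+s_2g')$ is a homogeneous polynomial of degree $q\le p$ in two variables. The observed marginals give its values on $p+1$ distinct lines, and these determine it. We therefore know $\kappa_q(\zeta)$ at the complex Gaussian vector $\zeta=(g+ig')/\sqrt2$, and can form
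$$Y_q(u)=\frac1{q!}\,\mathrm{Re}\Big[\kappa_q(\zeta)\Big(\sum_ju_j\bar\zeta_j\Big)^q\Big].$$

For real homogeneous polynomials $R,R'$ of degree $q$,
$$\mathbb E\,R(\zeta)\overline{R'(\zeta)}=q!\,\langle R,R'\rangle_{\rm HS},$$
as one checks on monomials; this is Bargmann's scalar product [1]. Apply the identity in degrees $q$ and $2q$, together with (4) and (10), to get
$$\mathbb EY_q(u)=\kappa_q(u),\qquad\mathbb EY_q(u)^2\le\frac{(2q)!}{(q!)^2}\big\|\kappa_q\cdot\langle u,\cdot\rangle^q\big\|_{\rm HS}^2\le4^q\|\kappa_q\|_{\rm HS}^2\le p^{Cp}d.$$

We finish with the median-of-means method. Take $J=\lceil8\log(p|\mathcal N|/\delta)\rceil$ blocks, each consisting of $b=\lceil4p^{Cp}d/\rho^2\rceil$ independent fans. A block average of $Y_q(u)$ is within $\rho$ of $\kappa_q(u)$ with probability at least $3/4$. By Hoeffding's inequality, the median of the $J$ averages fails to be within $\rho$ with probability at most $e^{-J/8}$. A union bound over $q$ and $u$ gives total failure probability at most $\delta$. The number of directions is $(p+1)bJ$, which satisfies the stated bound. ∎

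## 5 Appendix

### 5.1 Proof of Lemma 5

Let $F$ and $f$ be the distribution function and density of $\mu_u$. Put $s=\langle x,u\rangle$, $\gamma=\bar d(x)$ and
$$\Delta(h)=F(s+h)+F(s-h)-2F(s).$$
By the symmetry of $Z$, the quantity to be bounded is $\frac12|\mathbb E\Delta(|Z|/\omega)|$. Since $0\le f\le1$, we have $|\Delta(h)|\le h$ for $h\ge0$. This gives the first bound.

Suppose that $\gamma>0$. Then $\gamma\le F(s)\le1-\gamma$, so $\min(F,1-F)\ge\gamma/2$ on $[s-\gamma/2,s+\gamma/2]$. This interval lies in the interior of the support, so $f$ is Lipschitz on it. Both $F$ and $1-F$ are log-concave, that is, $f'F\le f^2$ and $-f'(1-F)\le f^2$ almost everywhere. Hence $|f'|\le2/\gamma$ on the interval, and $|\Delta(h)|\le2h^2/\gamma$ for $h\le\gamma/2$. For larger $h$ the same inequality follows from $|\Delta(h)|\le h$. As $\mathbb EZ^2<\infty$, the second bound follows. ∎

### 5.2 Proof of Lemma 6

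The map $\xi(z)=\frac{2\alpha}\pi\log\frac{1+z}{1-z}$ sends the unit disc onto the strip $|\mathrm{Im}\,\xi|<\alpha$, and $[0,1-p^{-1/2}]$ onto $[0,\omega]$. Let $z(\xi)$ be its inverse. Expand
$$\frac{\sin(t\xi(z))}{\xi(z)}=\sum_{j\ge0}A_j(t)z^j.$$
Since $\xi(0)=0$, each $A_j$ is a real odd polynomial of degree at most $j+1$. The left-hand side is bounded by $|t|e^{\alpha|t|}$ on the disc. By Cauchy's estimate, so is $A_j(t)$. Define
$$P(t)=\frac2\pi\int_0^\omega m(\xi/\omega)\sum_{j<p}A_j(t)z(\xi)^j\,d\xi.$$
By (2),
$$|P(t)-S_\omega(t)|\le\omega|t|e^{\alpha|t|}\sum_{j\ge p}(1-p^{-1/2})^j\le\omega\sqrt p\,e^{-\sqrt p}|t|e^{\alpha|t|},$$
which implies the claimed inequality. In particular, $|P|\le C$ on $[-1,1]$, so the coefficients of $P$ are bounded by $C^p$. ∎

### 5.3 Proof of Lemma 10

In this proof $\omega=6\log p$. We take a density with exponential tails whose logarithm has a smoothed corner, and we place an oscillation of frequency $\omega$ at the corner.

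*The density.* For $s\ge0$ let
$$V(t)=\tfrac12\sqrt{\omega^{-2}+t^2}+\tfrac12\sqrt{\omega^{-2}+(t-2s)^2}-s,\qquad a=e^{-V}/M,$$
where $M=\int e^{-V}$. This density is symmetric about $s$, and $0\le V(t)-\mathrm{dist}(t,[0,2s])\le1$. The integral $\int_{-\infty}^0a$ equals $1/2$ at $s=0$. It is at most $1/M$, which tends to zero as $s\to\infty$. Choose $s$ so that the integral equals $\gamma$. Then
$$a(t)\ge\gamma e^{-1-|t|},\qquad|V'|\le1,\qquad\tfrac\omega2(1+\omega|t|)^{-3}\le V''(t)\le\omega.$$

It follows that $|(1/a)^{(i)}|\le C\gamma^{-1}\omega^ie^{|t|}$ for $i\le2$. The product rule then gives
$$|g^{(i)}(t)|\le A\omega^{i-1}(1+\omega|t|)^{-3}e^{-|t|}\ \ (i=0,1,2)\quad\Longrightarrow\quad\|g/a\|_a\le CA/\gamma.\tag{11}$$
Since $e^{-|t|}\le C\omega^3(1+\omega|t|)^{-3}$, we deduce that
$$|g^{(i)}(t)|\le Ae^{-2|t|}\ \ (i=0,1,2)\quad\Longrightarrow\quad\|g/a\|_a\le CA\omega^4/\gamma.\tag{12}$$

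*The oscillation.* Fix a real Schwartz function $\Psi$ with $\Psi(0)=1$ whose Fourier transform is supported in $\{1\le|\xi|\le2\}$. Let $\psi=-\Psi'$ and
$$b(t)=\omega^{-1}\psi(\omega t)e^{-t^2}.$$
By (11), $\|b/a\|_a\le C/\gamma$. By dominated convergence, $\omega^2\int_{-\infty}^0b\to-1$ as $p\to\infty$.

The Fourier transform
$$\hat b(\xi)=\frac1{2\sqrt\pi\,\omega}\int\hat\psi(w)e^{-(\xi-\omega w)^2/4}\,dw$$
is entire. On every horizontal line in the strip $|\mathrm{Im}\,\xi|\le2$, the integral of $(1+|\xi|)^2|\hat b(\xi)|$ is at most $C\omega^2$. The part with $|\mathrm{Re}\,\xi|\le\omega/2$ contributes at most $C\omega^2e^{-\omega^2/16}$.

*Removing the low moments.* Let $z(\xi)=\tanh(\pi\xi/8)$. On the strip, $|z|\le1$. Also $|z(\xi)/\xi|\le1$ there, by the Schwarz lemma when $|\xi|\le2$ and trivially otherwise. Since $p$ is even,
$$|1-z^p|\le\tfrac p2|1-z^2|=\tfrac p2|\cosh(\pi\xi/8)|^{-2}\le2p\,e^{-\pi|\mathrm{Re}\,\xi|/4}.$$
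This is at most $2p^{-4/3}$ when $|\mathrm{Re}\,\xi|\ge\omega/2$.

Define a real Schwartz function $B$ by $\hat B(\xi)=(z(\xi)/(i\xi))^p\,\hat b(\xi)$. Then $B^{(p)}-b$ has Fourier transform $(z^p-1)\hat b$. Moreover, $|\xi^j\hat B|\le(1+|\xi|)^2|\hat b|$ on the strip for $0\le j\le p+2$. Moving the Fourier inversion integral to the lines $\mathrm{Im}\,\xi=\pm2$ gives
$$|B^{(j)}(t)|\le C\omega^2e^{-2|t|}\quad(j\le p+2),\qquad|(B^{(p)}-b)^{(i)}(t)|\le Cp^{-1}e^{-2|t|}\quad(i\le2).$$
By (12), for large $p$,
$$\|B^{(p)}/a\|_a\le\frac C\gamma,\qquad\max_{j<p}\|B^{(j)}/a\|_a\le\frac{C\omega^6}\gamma\le\frac{Cp}\gamma,\qquad B^{(p-1)}(0)=\int_{-\infty}^0B^{(p)}\le-\frac1{2\omega^2}.$$
Multiplying $B$ by $c\gamma$ gives the three required bounds at the point $0$.

*Normalization.* Let $\tau^2$ be the variance of $a$. Integration by parts gives $1=\int(t-s)V'(t)a(t)\,dt\le\tau$. Replace $a(t)$ by $\tau a(s+\tau t)$ and $B(t)$ by $\tau^{1-p}B(s+\tau t)$, and put $t_0=-s/\tau$. The new density is even with variance $1$. The norm $\|B^{(j)}/a\|_a$ is multiplied by $\tau^{j-p}\le1$, and the new value of $B^{(p-1)}(t_0)$ is the old value of $B^{(p-1)}(0)$. ∎

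## References

1. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 1961.
2. P. Bizeul and B. Klartag. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.
3. P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
4. S. G. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
5. S. Briend, G. Lugosi and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.
6. J. A. Cuesta-Albertos, R. Fraiman and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.* 20, 2007.
7. J. A. Cuesta-Albertos and A. Nieto-Reyes. The random Tukey depth. *Comput. Statist. Data Anal.* 52, 2008.
8. I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
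9. R. Dyckerhoff. Data depths satisfying the projection property. *Allg. Stat. Arch.* 88, 2004.
10. E. Gautier and Y. Kitamura. Nonparametric estimation in random coefficients binary choice models. *Econometrica* 81, 2013.
11. O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* 21, 2011.
12. D. M. Kane, A. Klivans and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.
13. L. A. Khalfin and L. B. Klebanov. A solution of the computer tomography paradox and estimating the distances between the densities of measures with the same marginals. *Ann. Probab.* 22, 1994.
14. L. B. Klebanov and S. T. Rachev. Proximity of probability measures with common marginals in a finite number of directions. *IMS Lecture Notes Monogr. Ser.* 28, 1996.
15. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
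16. S. Nagy, R. Dyckerhoff and P. Mozharovskyi. Uniform convergence rates for the approximated halfspace and projection depth. *Electron. J. Stat.* 14, 2020.
17. B. Rubin. Inversion and characterization of the hemispherical transform. *J. Anal. Math.* 77, 1999.
18. K. T. Smith, D. C. Solmon and S. L. Wagner. Practical and mathematical aspects of the problem of reconstructing objects from radiographs. *Bull. Amer. Math. Soc.* 83, 1977.
19. J. W. Tukey. Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*, vol. 2, 1975.
20. *Sharp stability for restricted Cramér–Wold projections.* arXiv:2612.32456.
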